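# Uniqueness of validated solutions of complementarity problems: A sharp threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** The slope test of Alefeld, Chen and Potra proves that a box contains a solution of a complementarity problem. We ask when a positive test also determines that solution. Suppose that the test, expanded at the midpoint and with any preconditioner, maps the box into the concentric box scaled by $\theta<1$. For linear problems the answer changes at $\theta_*=4\sqrt2-5=0.6568\ldots$. If $\theta\le\theta_*$, the solution in the box is unique, the simplified Newton method converges to it from every point of the box, and for rational data it can be computed exactly in polynomial time. For every rational $\theta\in(\theta_*,1)$, computing a solution in the box is PPAD-complete and deciding uniqueness is coNP-complete. Uniqueness and convergence extend to nonlinear problems if the slope is built from a Lipschitz matrix and mean value bounds. For systems with convex or concave components and an arbitrary interval slope, the sharp constant for uniqueness is $1/\sqrt3$.

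*Mathematics Subject Classification:* 65G20, 90C33, 68Q17

## 1 Introduction

For a continuous map $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $y\ge0$ with $f(y)\ge0$ and $y^{\rm T}f(y)=0$. Its solutions are the zeros of

$$F(y)=\min(f(y),y).\tag{1.1}$$

If $f(y)=My+q$, we speak of a linear complementarity problem (LCP). To validate an approximate solution $x$, Alefeld, Chen and Potra [1,2] construct an interval slope $\delta F(x,[x])$ on a box $[x]=x+[-r,r]$, choose a nonsingular matrix $A$, and compute

$$L=x-A^{-1}F(x)+\big(I-A^{-1}\delta F(x,[x])\big)([x]-x).\tag{1.2}$$

If $L\subseteq[x]$, the box contains a solution. The distinctive feature of their slope is that the two branches of the minimum are not mixed with weights in all of $[0,1]$. The weights lie in shorter intervals $[0,\alpha_i]$ or $[\beta_i,1]$, which depend on the position of $x$ relative to the kink. Does a positive test with this slope still single out one solution, and can the enclosure be refined?

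For Krawczyk's operator with an enclosure of the derivative, strict inclusion implies uniqueness [14]; see [7, Theorem 2.1] for a quantitative version. Slopes [12] give narrower intervals, but in general they prove existence only. Uniqueness is then obtained by further computation, with slopes whose center is an interval [9,15] or with second order slopes [16]. For complementarity problems it is usually derived from a hypothesis on $f$, such as an H-matrix condition [3,4]. We know of no earlier result that reads uniqueness off the single inclusion computed in [1,2] without such a hypothesis.

We say that the test *holds with factor* $\theta\in[0,1)$ if

$$L\subseteq x+\theta[-r,r].\tag{1.3}$$

The factor is available at no extra cost. The present paper shows that for LCPs, whatever $n$, $M$ and $A$ may be, the factor

$$\theta_*=4\sqrt2-5$$

guarantees uniqueness and, for rational data, exact solvability in polynomial time. This is true although $F'$ may be singular on an open subset of $L$. Above $\theta_*$ the test admits an encoding of every affine variational inequality over a cube. As a consequence, no polynomial second test can always decide uniqueness there unless P = NP. For fixed rational $\theta\in(\theta_*,1)$, a solution can be located to within $15(\theta-\theta_*)r$ in polynomial time, while locating one to within $(\theta-\theta_*)r/600$ is PPAD-hard. Throughout, $x$ is the midpoint of the box, as in Algorithm 1 of [2].

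In Sect. 2 we recall the slope. In Sect. 3 we prove uniqueness and convergence for nonlinear problems with a Lipschitz matrix. In Sect. 4 we treat arbitrary slopes under a convexity assumption. Sect. 5 contains the complexity results for LCPs, and Sect. 6 gives an algorithm and three examples.

Inequalities, absolute values and $t_+=\max(t,0)$ are understood entrywise. The radius $r$ is a positive vector, $e=(1,\dots,1)^{\rm T}$, $B_i$ is the $i$th row of a matrix $B$, and $\rho$ is the spectral radius.

## 2 The slope test and its factor

Let $F$ be any continuous map on $[x]$, and let $[S]=[S-\Delta,S+\Delta]$ be an interval matrix with

$$F(y)-F(x)\in[S](y-x)\quad\text{for all }y\in[x].\tag{2.1}$$

Form $L$ with $\delta F(x,[x])=[S]$, and put

$$C=A^{-1},\qquad b=-CF(x),\qquad P=|I-CS|+|C|\Delta,\qquad T(y)=y-CF(y).$$

Then $L=x+b+[-Pr,Pr]$, so that (1.3) means

$$|b|+Pr\le\theta r.\tag{2.2}$$

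The following facts are standard.

**Lemma 2.1** *Suppose that (2.2) holds with $\theta<1$. Let $s^0=r$ and $s^{k+1}=|b|+Ps^k$. Then $s^1\le\theta r$, the vectors $s^k$ decrease to $s^*=(I-P)^{-1}|b|$, and*

$$P(r-s^k)\le\theta r-s^{k+1}.\tag{2.3}$$

*The map $T$ sends $x+[-s^k,s^k]$ into $x+[-s^{k+1},s^{k+1}]$. The map $F$ has a zero in $[x]$, and all its zeros in $[x]$ lie in $x+[-s^*,s^*]$.*

*Proof.* By (2.2) we have $\rho(P)<1$ and $s^1\le\theta r$. This gives the monotone convergence, and (2.3) follows from $P(r-s^k)=Pr+|b|-s^{k+1}$. By (2.1),

$$g(y):=F(y)-F(x)-S(y-x)\quad\text{satisfies}\quad|g(y)|\le\Delta|y-x|.\tag{2.4}$$

Since $T(y)-x=b+(I-CS)(y-x)-Cg(y)$, we obtain $|T(y)-x|\le|b|+P|y-x|$. The remaining statements follow by induction and by Brouwer's theorem. □

Now let $F$ be given by (1.1). We assume that $[M]$ is a *Lipschitz matrix* of $f$, that is,

$$f(y)-f(z)\in[M](y-z)\quad\text{for all }y,z\in[x].\tag{2.5}$$

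An interval evaluation of the derivative, or of Clarke's generalized Jacobian, has this property. For an LCP we always take $[M]=M$. Let

$$h(y)=f(y)-y,\qquad[H]=[M]-I,$$

and let $H$ be the matrix of the largest absolute values of the entries of $[H]$. For each $i$ choose $\varepsilon_i\in\{1,-1\}$ with $\varepsilon_ih_i(x)\ge0$, and a number $m_i$ with

$$\max_{y\in[x]}(-\varepsilon_ih_i(y))_+\ \le\ m_i\ \le\ (H_ir-|h_i(x)|)_+.\tag{2.6}$$

We call the left side the *exact bound* and the right side the *mean value bound*. For an LCP they coincide.

If $m_i=0$, put $\tau_i=1$. Otherwise we call $i$ a *switching index* and put

$$\tau_i=\frac{|h_i(x)|}{|h_i(x)|+m_i},\qquad\sigma_i=\frac{|h_i(x)|}{H_ir}.$$

Then $0\le\sigma_i\le\tau_i<1$, and $\sigma_i=\tau_i$ for the mean value bound. The interval slope has the rows

$$[S]_i=\begin{cases}e_i^{\rm T}+[0,1-\tau_i]\,[H]_i,&\varepsilon_i=1,\\ e_i^{\rm T}+[\tau_i,1]\,[H]_i,&\varepsilon_i=-1.\end{cases}\tag{2.7}$$

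With the exact bounds this is the slope of [2, Sect. 3], where $\alpha_i=1-\tau_i$ and $\beta_i=\tau_i$. (If $h_i(x)=0$ and $h_i$ does not change sign on $[x]$, take that sign as $\varepsilon_i$.) It satisfies (2.1) by [2, Theorem 3.1], and increasing $m_i$ only enlarges $[S]$.

Each entry of $[H]_i$ has an endpoint of absolute value $H_{ij}$, which is multiplied in (2.7) by an interval of length $1-\tau_i$. Therefore

$$\Delta_i\ge\tfrac12(1-\tau_i)H_i.\tag{2.8}$$

## 3 Uniqueness and convergence

In this section we assume (2.5)–(2.7). For $0\le\vartheta<1$ define

$$\kappa(\vartheta)=\max_i\frac{2\tau_i(\vartheta-\sigma_i)_+}{(1-\tau_i)(1-\vartheta)},\qquad\Theta=\min_i\frac{1-\tau_i+2\sigma_i\tau_i}{1+\tau_i},\tag{3.1}$$

where $i$ runs over the switching indices. If there are none, let $\kappa=0$ and $\Theta=1$. Clearing denominators shows that

$$\kappa(\vartheta)\le1\iff\vartheta\le\Theta.\tag{3.2}$$

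The map $T$ need not be a contraction in any norm. However, the branch that is inactive at $x$ can act only where $y$ has already moved some way toward the boundary of the box. We exploit this by measuring differences against the remaining distance $\vartheta r-s$.

**Lemma 3.1** *Let $0<\vartheta<1$, $0\le s\le\vartheta r$ and $\mu\ge(\kappa(\vartheta)-1)_+$. If $y,z\in x+[-s,s]$ and $|y-z|\le\mu(\vartheta r-s)$, then*

$$|T(y)-T(z)|\le\mu P(r-s).$$

*Proof.* Since $T(y)-T(z)=(I-CS)(y-z)-C(g(y)-g(z))$ and $|y-z|\le\mu(r-s)$, it suffices to show that

$$|g_i(y)-g_i(z)|\le\mu\Delta_i(r-s)\quad\text{for every }i.\tag{3.3}$$

1) Fix $i$ and let $\ell=(-\varepsilon_ih_i)_+$. Then $F_i(y)=y_i-\ell(y)$ if $\varepsilon_i=1$, and $F_i(y)=f_i(y)-\ell(y)$ if $\varepsilon_i=-1$. By (2.5) there is a row $p\in[H]_i$ with $h_i(y)-h_i(z)=p(y-z)$. Hence

$$D:=\ell(y)-\ell(z)=-\lambda\varepsilon_i\,p(y-z)\quad\text{for some }\lambda\in[0,1].$$

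Splitting $D=(1-\tau_i)D+\tau_iD$, we obtain $F_i(y)-F_i(z)=v(y-z)-\tau_iD$, where

$$v=\begin{cases}e_i^{\rm T}+(1-\tau_i)\lambda\,p,&\varepsilon_i=1,\\ e_i^{\rm T}+\big(1-(1-\tau_i)\lambda\big)p,&\varepsilon_i=-1.\end{cases}$$

In both cases $v\in[S]_i$, and so

$$|g_i(y)-g_i(z)|\le\mu\Delta_i(\vartheta r-s)+\tau_i|D|.\tag{3.4}$$

If $D=0$, this gives (3.3).

2) Suppose that $D\ne0$. Then $i$ is a switching index. Both $\ell(y)$ and $\ell(z)$ lie between $0$ and $(H_is-|h_i(x)|)_+$, so the latter number is positive. We thus have the two estimates

$$|D|\le\mu(\vartheta H_ir-H_is),\qquad|D|\le H_is-\sigma_iH_ir.$$

Adding $\mu$ times the second to the first gives $(1+\mu)|D|\le\mu(\vartheta-\sigma_i)H_ir$. By (3.1), (2.8) and $\kappa(\vartheta)\le1+\mu$,

$$\tau_i|D|\le\frac{\mu\,\kappa(\vartheta)}{1+\mu}(1-\vartheta)\frac{1-\tau_i}{2}H_ir\le\mu(1-\vartheta)\Delta_ir.$$

Together with (3.4), this proves (3.3). □

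**Theorem 3.1** *Suppose that the test holds with factor $\theta<1$. Let $x^*$ be any solution in $[x]$, let $y^0\in[x]$, and let $y^{k+1}=y^k-A^{-1}F(y^k)$. Then for all $\vartheta\in(\theta,1)$ and $k\ge1$,*

$$|y^k-x^*|\le\max\left\{\kappa(\vartheta)-1,\ \frac{2}{\vartheta-\theta}\Big(\frac\theta\vartheta\Big)^k\right\}r.\tag{3.5}$$

*In particular:*

1. *Any two solutions in $[x]$ differ by at most $(\kappa(\theta)-1)_+\,r$.*
2. *If $\theta\le\Theta$, then $[x]$ contains exactly one solution, and $y^k$ converges to it. The convergence is R-linear if $\theta<\Theta$.*

*Proof.* For $k\ge1$ put

$$d^k=\vartheta r-s^k,\qquad\mu_k=\max\left\{\kappa(\vartheta)-1,\ \frac{2\vartheta}{\vartheta-\theta}\Big(\frac\theta\vartheta\Big)^k\right\}.$$

By Lemma 2.1, $(\vartheta-\theta)r\le d^k\le\vartheta r$, and both $y^k$ and $x^*$ lie in $x+[-s^k,s^k]$. We claim that $|y^k-x^*|\le\mu_kd^k$.

For $k=1$ we have $|y^1-x^*|\le2\theta r\le\mu_1d^1$. If the claim holds for $k$, then Lemma 3.1 and (2.3) give

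$$|y^{k+1}-x^*|\le\mu_kP(r-s^k)\le\mu_k(\theta r-s^{k+1})\le\mu_k\frac\theta\vartheta\,d^{k+1}\le\mu_{k+1}d^{k+1}.$$

This proves (3.5). Letting $k\to\infty$ and then $\vartheta\downarrow\theta$, we find

$$\limsup_{k\to\infty}|y^k-x^*|\le(\kappa(\theta)-1)_+r.$$

Part 1 follows by taking a solution as $y^0$. Part 2 follows from (3.2); for the rate, choose $\vartheta\in(\theta,\Theta)$ in (3.5). □

The constant $\theta_*$ is the minimum of the function

$$\varphi(\tau)=\frac{1-\tau+2\tau^2}{1+\tau}=2(1+\tau)+\frac4{1+\tau}-5,\qquad0\le\tau<1.\tag{3.6}$$

The minimum is attained at $\tau=\sqrt2-1$.

**Corollary 3.1** *Suppose that the mean value bounds are used in (2.6), as is always the case for an LCP, and that the test holds with factor $\theta<1$.*

1. *We have $\Theta\ge\theta_*$. Hence, if $\theta\le\theta_*$, the solution in $[x]$ is unique and $y^k$ converges to it from every $y^0\in[x]$.*
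2. *If $\theta>\theta_*$, there is a $k_0$, depending only on $\theta$, such that $|y^k-x^*|\le15(\theta-\theta_*)r$ for all $k\ge k_0$, all $y^0\in[x]$ and all solutions $x^*\in[x]$.*

*Proof.* 1. Since $\sigma_i=\tau_i$, the terms of the minimum in (3.1) are the numbers $\varphi(\tau_i)\ge\theta_*$.

2. With $u=1-\tau$ we have

$$\frac{\tau(\vartheta-\tau)}{1-\tau}=2-\vartheta-u-\frac{1-\vartheta}u\le\big(1-\sqrt{1-\vartheta}\,\big)^2.$$

Therefore $\kappa(\vartheta)\le\bar\kappa(\vartheta):=2\big((1-\vartheta)^{-1/2}-1\big)^2$. The function $\bar\kappa$ is convex, and

$$\bar\kappa(\theta_*)=1,\qquad\bar\kappa(0.8)-1=11-4\sqrt5<2.06<15(0.8-\theta_*).$$

So $\bar\kappa(\theta)-1<15(\theta-\theta_*)$ for $\theta_*<\theta\le0.8$, and we apply (3.5) with $\vartheta$ slightly larger than $\theta$. For $\theta>0.8$ the assertion follows from $|y^k-x^*|\le2r$. □

**Remark 3.1** Theorem 3.1 also covers nonlinear $f$ with the exact bounds. In that case $\Theta$ has to be computed, because it has no positive universal lower bound. See Example 2.

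## 4 Arbitrary slopes

If $[M]$ encloses only the slopes of $f$ at $x$, then (2.5) is not available. Convexity can take its place. The next theorem applies to any system of equations. In particular it applies to (1.1) when all $f_i$ are concave, since then all $F_i$ are concave. The proof adapts the classical extrapolation argument by which a bounded convex function is shown to be locally Lipschitz.

**Theorem 4.1** *Let $F$ be continuous on $[x]$, and let each component $F_i$ be convex or concave. Let $[S]$ be any interval matrix satisfying (2.1), and suppose that the test holds with factor $\theta<1$. If*

$$(I+P)(I-P)^{-2}|b|<r,\tag{4.1}$$

*then $F$ has exactly one zero in $[x]$. Condition (4.1) holds whenever $\theta<1/\sqrt3$.*

*Proof.* 1) Write $s=s^*$. The left side of (4.1) equals $s+2(I-P)^{-1}Ps$. Hence for small $\epsilon>0$ the positive vector

$$d=(I-P)^{-1}(2Ps+\epsilon r)$$

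satisfies $s+d\le r$. Suppose that $y\ne z$ are zeros in $[x]$, and let $\mu>0$ be the least number with $|y-z|\le\mu d$. By Lemma 2.1, the point $y'=y+(y-z)/\mu$ satisfies $|y'-x|\le s+d$, so it lies in $[x]$. Moreover $y=(z+\mu y')/(1+\mu)$. If $F_i$ is convex, then so is $g_i$, and (2.4) gives

$$g_i(y)-g_i(z)\le\mu\big(g_i(y')-g_i(y)\big)\le\mu\Delta_i(2s+d).$$

We may exchange $y$ and $z$, and for concave $F_i$ we may replace $g_i$ by $-g_i$. Thus $|g(y)-g(z)|\le\mu\Delta(2s+d)$, and

$$|y-z|=|T(y)-T(z)|\le\mu(Pd+2Ps)=\mu(d-\epsilon r).$$

This contradicts the choice of $\mu$.

2) Let $\theta<1/\sqrt3$. From $|b|\le\theta r-Pr$ we obtain

$$(I+P)(I-P)^{-2}|b|=\sum_{k\ge0}(2k+1)P^k|b|\le\theta r+\sum_{k\ge1}\big((2k+1)\theta-(2k-1)\big)P^kr.$$

Since $\theta<3/5$, the coefficients with $k\ge2$ are negative. Using $Pr\le\theta r$, we bound the right side by $\max\{\theta,3\theta^2\}\,r<r$. □

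Example 3 shows that $1/\sqrt3$ cannot be replaced by a larger number, even for NCPs with concave $f$.

## 5 The linear case

In this section $f(y)=My+q$ and the slope is (2.7). In complexity statements, $M,q,x,r,A$ are rational and given in binary. The least factor is then rational and computable in polynomial time. In particular, if it is at most $\theta_*$, it is strictly smaller than $\Theta$.

**Theorem 5.1** *If the test holds with a factor $\theta<\Theta$, and in particular if it holds with factor $\theta_*$, then the solution $x^*\in[x]$ can be computed exactly in polynomial time.*

*Proof.* 1) Let $G=M-I$, $s=s^*$, $\theta<\vartheta<\Theta$ and $d=\vartheta r-s>0$. Let $K$ be the set of switching indices with $H_is>|h_i(x)|$.

On $x+[-s,s]$, a component $F_i$ with $i\notin K$ coincides with the branch selected by $\varepsilon_i$, whose gradient belongs to $[S]_i$. For $i\in K$ we write $F_i=y_i+\frac12h_i-\frac12|h_i|$. Hence on this box

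$$F(y)=Ey+c-|\tilde Gy+\tilde q|,$$

where $\tilde G$ and $\tilde q$ are $G/2$ and $q/2$ with the rows outside $K$ replaced by zero.

For $i\notin K$ we have $|E_i-S_i|+|\tilde G_i|\le\Delta_i$. For $i\in K$ we have $E_i=e_i^{\rm T}+\frac12G_i$ and $S_i=e_i^{\rm T}+\frac12(1-\varepsilon_i\tau_i)G_i$, so that

$$|E_i-S_i|+|\tilde G_i|=\Delta_i+\tau_iH_i.$$

Furthermore, by (3.2) and (2.8),

$$\tau_iH_id\le\tau_i(\vartheta-\sigma_i)H_ir\le(1-\vartheta)\Delta_ir\qquad(i\in K).$$

It follows that $(|E-S|+|\tilde G|)d\le\Delta(r-s)$. With $U=|I-CE|$ and the limit of (2.3), we get

$$(U+|C||\tilde G|)\,d\le P(r-s)<d.$$

Therefore $E$ is nonsingular, $|E^{-1}|\le(I-U)^{-1}|C|$ and $|E^{-1}||\tilde G|d<d$. So $B=\tilde GE^{-1}$ satisfies $\rho(|B|)<1$. The vector $z=\tilde Gx^*+\tilde q$ is the unique solution of

$$z=c'+B|z|,\qquad c'=\tilde q-Bc,\tag{5.1}$$

and $x^*=E^{-1}(|z|-c)$.

2) Absolute value equations of this kind are known to be tractable (cf. [17]); we include an argument. Put $p=(I-|B|)^{-1}e$, $p'=(I-|B|^{\rm T})^{-1}e$ and $\lambda_i=p_i'/p_i$. The Cauchy–Schwarz inequality gives $(Bu)_i^2\le p_i\sum_j|B_{ij}|u_j^2/p_j$, whence $\sum_i\lambda_i(Bu)_i^2\le\sum_j\lambda_ju_j^2$. Thus

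$$\min\ \sum_i\lambda_i\big(u_i^2-(c'+Bu)_i^2\big)\quad\text{s.t.}\quad-u\le c'+Bu\le u$$

is a convex quadratic program. Its optimal value is zero, and its only solution is $u=|z|$. It can be solved exactly in polynomial time [11]. □

We now turn to factors above the threshold. For $0<\tau<1$ let

$$\nu=\frac{1+\tau}{1-\tau},\qquad\gamma(t)=t-(\nu+1)(t-\tau)_+,$$

where $\gamma$ acts on vectors entrywise. Note that $\nu+1=2/(1-\tau)$ and $\varphi(\tau)=\tau+(1-\tau)/\nu$.

**Lemma 5.1** *Let $3/5\le\theta<1$, and let a square matrix $W$ and a vector $a$ satisfy $|a|+|W|e\le\theta e$. Consider the LCP in $y=(u,v)$ given, with $t=v-9e$, by*

$$f(u,v)=\begin{pmatrix}u-\frac{\nu+1}5(t-\tau e)\\ 5Wu+(I-W)t-a\end{pmatrix}.$$

*Take $x=(e/5,\,9e)$, $r=e$ and $A=S$. Then all switching indices have $\tau_i=\tau$, and the test holds with factor $\theta$. The map $(u,v)\mapsto t$ is a bijection from the solutions in $[x]$ onto the solutions $t\in[-e,e]$ of*

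$$t=a+W\gamma(t).\tag{5.2}$$

*Proof.* On $[x]$ the second block of $f$ is at most $e+7|W|e+|a|<8e\le v$. So these indices are not switching, and $F=f$ in this block. In the first block, $h_i=\frac{\nu+1}5(\tau-t_i)$. Hence $\varepsilon_i=1$ and $\tau_i=\tau$, and the entry of $[S]_i$ belonging to $v_i$ is $[-2/5,0]$. Consequently

$$S=\begin{pmatrix}I&-I/5\\5W&I-W\end{pmatrix},\qquad S^{-1}=\begin{pmatrix}I-W&I/5\\-5W&I\end{pmatrix},\qquad\Delta r=\begin{pmatrix}e/5\\0\end{pmatrix}.$$

Since $F(x)=(e/5,\,We-a)$, we find

$$|b|+Pr=\begin{pmatrix}(|a-e|+|I-W|e)/5\\ |a|+|W|e\end{pmatrix}\le\begin{pmatrix}\frac35e\\ \theta e\end{pmatrix}.$$

The first block of $F=0$ says that $5u=(\nu+1)(t-\tau e)_+$. For $|t|\le e$ this gives $0\le u\le\frac25e$, so the point lies in $[x]$. Substituting $u$ into the second block gives (5.2). □

Let $\Pi$ be the projection onto the cube $[0,1]^m$. Every affine variational inequality over this cube can be written as

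$$p=\Pi(c+Np).\tag{5.3}$$

**Theorem 5.2** *Fix rational numbers $\tau\in(0,1)$ and $\theta\in(\varphi(\tau),1)$. Given rational $c$, $N$ and $\Gamma\ge\max\{1,\|c\|_\infty+\|N\|_\infty\}$, one can construct in polynomial time an LCP as in Lemma 5.1 that passes the test with factor $\theta$, and whose solutions in $[x]$ correspond bijectively to those of (5.3). The correspondence is*

$$p=\Pi\big((t^l-\tau e)/\eta\big),\qquad\eta=\frac{\theta-\varphi(\tau)}{6\Gamma},\tag{5.4}$$

*where $t^l$ is a specified block of $t$.*

*Proof.* The idea is to attenuate the right side of (5.3) until it passes the test, and to restore its size along a chain of components each of which amplifies slightly. Let

$$w=\min\left\{\frac1\nu+\frac{\theta-\varphi(\tau)}{2(1-\tau)},\ \frac2\nu\right\},\qquad\omega=\nu w.$$

Then $1<\omega\le2$ and

$$\tau+(1-\tau)w\le\tfrac12(\theta+\varphi(\tau)),\tag{5.5}$$

so that $w<1$. Let $l\ge2$ be the least even integer with $\omega^l\ge\Gamma/w$. Thus $l=O(1+\log\Gamma)$.

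1) Put $\psi(\xi)=\max(\nu\xi,-\xi)$, entrywise. Consider the following system for $\xi^0,\dots,\xi^{l+1}\in R^m$:

$$\begin{aligned}
\xi^0&=\Gamma e+\omega^{-l}\Big(c+\frac1{\nu+1}N\big(e+\psi(\xi^l)-\psi(\xi^{l+1})\big)\Big),\\
\xi^j&=(1+\omega)\Gamma e-w\,\psi(\xi^{j-1}),\qquad1\le j\le l-1,\\
\xi^l&=\omega\Gamma e-w\,\psi(\xi^{l-1}),\\
\xi^{l+1}&=(\omega\Gamma-1)e-w\,\psi(\xi^{l-1}).
\end{aligned}\tag{5.6}$$

Every solution has $\xi^{l+1}=\xi^l-e$. Let $p=\Pi(\xi^l)$ and $z=c+Np$, so that $|z|\le\Gamma e$. The identity

$$e+\psi(\xi^l)-\psi(\xi^l-e)=(\nu+1)\,\Pi(\xi^l)$$

shows that $\xi^0=\Gamma e+\omega^{-l}z\ge0$. On nonnegative vectors, $w\psi$ is multiplication by $\omega$. Since $l$ is even, induction gives

$$\xi^j=\Gamma e+(-\omega)^{j-l}z\ge0\quad(0\le j<l),\qquad\xi^l=z.$$

Hence $p$ solves (5.3) and determines $\xi$. Conversely, these formulas turn each solution of (5.3) into a solution of (5.6). Every solution satisfies $|\xi|\le2\Gamma e$.

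2) Write (5.6) as $\xi=\hat c-W\psi(\xi)$. Then $|\hat c|\le3\Gamma e$. A row of $W$ in block $0$ has sum zero, and the sum of its absolute values is at most

$$\frac{2\omega^{-l}\Gamma}{\nu+1}\le(1-\tau)w.$$

Every other row has a single nonzero entry, equal to $w$.

Substitute $t=\tau e+\eta\xi$. Since $\gamma(t)=\tau e-\eta\psi(\xi)$, the system becomes (5.2) with $a=\tau(e-We)+\eta\hat c$. For both kinds of rows, (5.5) yields

$$|a_i|+|W_i|e\le\tau+(1-\tau)w+3\Gamma\eta\le\theta.$$

Finally $2\Gamma\eta<1-\tau$, so all solutions lie in $[-e,e]$. As $\theta>\theta_*>3/5$, Lemma 5.1 applies. □

In particular, the bound $\varphi(\tau)$ furnished by Theorem 3.1 cannot be raised for any rational $\tau\in(0,1)$. For instance, $p=\Pi(p)$ has a cube of solutions, and $p=\Pi(3p-e)$ has exactly $3^m$ solutions.

We use the following result of Deligkas, Fearnley, Hollender and Melissourgos [5, Theorem 2.1]. An instance of PURE-CIRCUIT is a set of nodes, each of which is the output of exactly one gate. One has to assign values in $\{0,1,\bot\}$ to the nodes, subject to two rules.

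- A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

This problem is PPAD-complete.

**Theorem 5.3** *Fix a rational $\theta\in(\theta_*,1)$, and consider LCPs given together with $x,r,A$ for which the test holds with factor $\theta$.*

1. *Computing a solution in $[x]$ is PPAD-complete. It is PPAD-hard even to find $\tilde y$ such that $|\tilde y-x^*|\le(\theta-\theta_*)r/600$ for some solution $x^*\in[x]$.*
2. *Deciding whether $[x]$ contains exactly one solution is coNP-complete.*

*The hardness statements hold already for $x>0$, $r=e$ and $A=S$.*

*Proof.* Fix a rational $\tau$ so close to $\sqrt2-1$ that $\theta-\varphi(\tau)\ge0.88\,(\theta-\theta_*)$.

1. The map $T$ sends $[x]$ into itself. It is computed by a circuit of additions, minima and multiplications by rational constants. Finding an exact fixed point of such a map belongs to PPAD [6].

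For hardness we encode PURE-CIRCUIT by threshold functions, as is customary. A NOR gate with inputs $i,j$ and output $k$ becomes

$$p_k=\Pi(3-4p_i-4p_j).$$

A PURIFY gate with input $i$ and outputs $j,k$ becomes

$$p_j=\Pi(4p_i-1),\qquad p_k=\Pi(4p_i-2).$$

This is a system (5.3), and we apply Theorem 5.2 with $\Gamma=11$. Then $\eta/8\ge(\theta-\theta_*)/600$. By (5.4), the point $\tilde y$ therefore yields a vector $\tilde p$ within $1/8$ of a solution $p$ in each component.

Give node $i$ the value $0$ if $\tilde p_i\le1/8$, the value $1$ if $\tilde p_i\ge7/8$, and $\bot$ otherwise. The value $0$ implies $p_i\le1/4$, and the value $1$ implies $p_i\ge3/4$. Conversely, if $p_i\in\{0,1\}$, then node $i$ receives the value $p_i$. This verifies the rule for NOR, and the rule for PURIFY with input $0$ or $1$. For an arbitrary input, $p_i\ge1/2$ gives $p_j=1$, and $p_i\le1/2$ gives $p_k=0$. So all gates are satisfied.

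2. The solution set in $[x]$ is a nonempty union of rational polytopes, one for each choice of branches. If it is not a single point, two distinct vertices of these polytopes certify this. Hence the problem is in coNP.

For hardness, let positive integers $a_0,\dots,a_m$ be given. It is NP-complete to decide whether $\sum_{j\ge1}a_jp_j=a_0$ has a solution in $\{0,1\}^m$ [8]. Consider the system

$$p_j=\Pi(p_j-\pi),\qquad p_j'=\Pi(2p_j-1),\qquad p^\pm=\Pi\Big(\pm\Big(\sum_{j\ge1}a_jp_j-a_0\Big)\Big),$$

where $\pi$ abbreviates $p^++p^-+\sum_j(p_j-p_j')$. It has the form (5.3). In a solution, $p_j-p_j'=\min(p_j,1-p_j)$, so $\pi\ge0$. If $\pi>0$, then all $p_j$ vanish, and there is exactly one solution of this kind. The solutions with $\pi=0$ correspond exactly to the solutions of the subset sum problem. Now apply Theorem 5.2. □

We have not tried to optimize the constants $15$ and $600$.

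## 6 Algorithm and examples

Theorem 3.1 adds the following conclusions to the test of [2].

**Algorithm 1** Let $x$, $r>0$, a nonsingular $A$ and a Lipschitz matrix $[M]$ be given. Compute the slope (2.7) and the box $L$ in (1.2). Determine the least $\theta$ satisfying (1.3), and $\Theta$ from (3.1).

- If $\theta<1$ and $\theta\le\Theta$, then $[x]$ contains exactly one solution.
- If $\Theta<\theta<1$, then $[x]$ contains a solution, and any two solutions in $[x]$ differ by at most $(\kappa(\theta)-1)r$.

With the mean value bounds, it is enough to check $\theta\le\theta_*$. Outward rounding only enlarges $L$, so this check remains rigorous in floating point interval arithmetic; see [10] for such an arithmetic.

**Example 1** In Lemma 5.1 take $\tau=1/3$, $W=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $a=(\theta-\frac12)e$, where $3/5\le\theta<1$. This gives

$$M=\begin{pmatrix}1&0&-0.6&0\\0&1&0&-0.6\\0&2.5&1&-0.5\\2.5&0&-0.5&1\end{pmatrix},\qquad q=\begin{pmatrix}5.6\\5.6\\-4-\theta\\-4-\theta\end{pmatrix},\qquad x=\begin{pmatrix}0.2\\0.2\\9\\9\end{pmatrix}.$$

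With $r=e$ and $A=S$, the least factor is $\theta$, and $\Theta=\varphi(1/3)=2/3$.

For $\theta\le2/3$, Algorithm 1 proves uniqueness. Yet $M$ annihilates $(0.6,-0.6,1,-1)^{\rm T}$, and $F'=M$ on the part of $L$ where $t_1,t_2>1/3$, which has interior points. So $F$ is not injective on $L$.

For $\theta>2/3$ we use $\gamma(t)=\min(t,1-2t)$. Every $t$ with $t_1+t_2=\theta$ and $t_1,t_2\ge1/3$ solves (5.2). Hence the box contains a segment of solutions. □

**Example 2** Let $n=1$, $0<\delta<1/4$ and $f(y)=2(y-\delta^2)_+$. Take $x=\delta$, $r=1$, $A=1$ and $[M]=[0,2]$. Then $h(y)=|y-\delta^2|-\delta^2$, and the exact bound is $m_1=\delta^2$. This gives $1-\tau_1=\delta/(1-\delta)$, so the test holds with factor

$$\theta=\delta+\frac\delta{1-\delta}.$$

The factor is arbitrarily small, and every point of $[0,\delta^2]$ is a solution. Thus the mean value bounds in Corollary 3.1 cannot be replaced by the exact ones, even for monotone convex $f$. □

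**Example 3** Let $1/\sqrt3<\theta<1$, $n=3$, $x=3e$, $r=e$, $A=I$ and $t=y-x$. Define the concave functions

$$\begin{aligned}
f_1&=t_1-\max\{\theta t_3,\ -\theta t_3-1-t_2\},\\
f_2&=t_2-\max\{\theta t_3,\ -\theta t_3-1-t_1\},\\
f_3&=t_3+\theta.
\end{aligned}$$

On $[x]$ both maxima have absolute value at most $\theta|t_3|$. Hence $f(y)<2e\le y$ and $F=f$ there, and

$$[S]=I+[-\theta,\theta](e_1+e_2)e_3^{\rm T}$$

satisfies (2.1). We obtain $|b|+Pr=\theta e$, so the test holds with factor $\theta$. All points with

$$t_3=-\theta,\qquad t_1+t_2=\theta^2-1,\qquad t_1,t_2\ge-\theta^2$$

are solutions in $[x]$. They form a segment of positive length because $3\theta^2>1$. So the constant in Theorem 4.1 is best possible. □

All three examples are evaluated exactly. Background on the interval operations used here can be found in [13].
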